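# Decide without Estimating: The Dimension-Free Price of an Unknown Matrix in Smoothed Online Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how well a player can track a martingale under quadratic hitting and switching costs when **the dimension is too large to estimate the hitting-cost matrix** $A$. The player knows only that $\mu I\preceq A\preceq LI$, and competes with the optimal online policy that knows $A$. Let $\kappa=L/\mu\to\infty$ with $L$ bounded. If the player observes the value of each hitting cost, the optimal dimension-free competitive ratio is $\Theta(\kappa^{1/4})$, the same as with no feedback. If it observes the exact gradient at each action, the optimal ratio is
$$(1+o(1))\,\frac{\ln\kappa}{4\pi\arctan(2/\sqrt L)}.$$
A momentum method that stores no matrix attains this ratio. The lower bound covers all randomized algorithms, even those given every future minimizer. For isotropic Gaussian increments, small curvature ($L\le d^{-2}\kappa^{-4}$ in dimension $d$) and sufficiently small noise, a variant attains ratio $O(\log\kappa)$ from **noisy bandit values**, on horizons that can be linear in $d$.

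## 1 Introduction

Resource allocation and tracking systems must follow a moving target while paying for every adjustment. In large systems, the interactions among the decision variables are rarely known, and they can far outnumber the decisions that will ever be made.

Smoothed online quadratic optimization (SOQO) models this task. In round $t$ a player chooses $x_t\in\mathbb R^d$. It pays a quadratic hitting cost with matrix $A$ and minimizer $v_t$, and a quadratic switching cost. For known $A$ and martingale minimizers, the optimal online policy is the LAI algorithm of Bhuyan, Mukherjee and Wierman [1]. For unknown $A$, the same authors [2] spend order $d^2$ rounds estimating it from noisy cost values, and then imitate LAI.

We study what is possible before such an estimate exists. Our main result gives the optimal dimension-free competitive ratio under gradient feedback, with its leading constant. We also find the exact dimension-free ratio under value feedback, and identify a regime of the noisy bandit model in which a logarithmic ratio is reached long before round $d^2$.

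## 2 Motivation and Related Works

For adversarial $\mu$-strongly convex costs that are revealed in full, the optimal ratio against the offline optimum is $\Theta(\mu^{-1/2})$ as $\mu\to0$ [4]. Senapati and Vaze [5] obtain $O(L/\mu)$ from several delayed gradients per round. Shah et al. [6] treat one gradient per round in one dimension, with linear switching costs. These works use a different adversary and benchmark from ours.

Against LAI, the regret bounds of [2] and its extension [3] are $O(\sqrt T)$ for full-rank $A$ and $O(T^{2/3})$ for rank $r<d$. Both follow an exploration phase of order $rd$ rounds. Their baseline without an estimate is to play $x_t=v_t$, whose ratio is of order $\mu^{-1/2}$ for small $\mu$.

The closest work in control is by Casti and Zampieri [7]. They design linear time-invariant gradient methods that track a stochastic minimizer given only spectral bounds on $A$, without switching costs. Limits on linear methods appear in [8] for convergence rates and in [9] for noise amplification. Such limits do not apply to a player that probes, randomizes or changes its rule over time. This leaves the following question:

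> *"How close to the online optimum can a player come when there is **no time to estimate** the cost matrix?"*

Our algorithm draws on Bode's fractional-order loop shape [10], the conformal map of the gain-margin problem [11], and aggregated momentum [12]. Our lower bound uses the standard conditioning of a Haar matrix [13] and a finite-dimensional relative of Krein's theorem on dissipative Volterra operators [14]. The bandit variant combines gradient sketching [15] with differences of consecutive cost values [16].

## 3 Model and Preliminaries

Let $x_0=v_0=0$. The increments $w_t=v_t-v_{t-1}$ are martingale differences with covariances $\Sigma_t\preceq\Sigma$. After seeing $v_t$, the player chooses $x_t$. With $e_t=v_t-x_t$, $u_t=x_t-x_{t-1}$ and $f_t(x)=\frac12(x-v_t)^\top A(x-v_t)$, it pays
$$\mathrm{Cost}=\tfrac12\sum_{t=1}^T\big(e_t^\top Ae_t+\|u_t\|^2\big).$$
The player knows that $\mu I\preceq A\preceq LI$, where $0<\mu<L$. After acting, it receives $f_t(x_t)$ under **value feedback**, or $g_t=-\nabla f_t(x_t)=Ae_t$ under **gradient feedback**.

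By dynamic programming [1], the optimal online policy that knows $A$ has expected cost
$$\mathrm{Cost}^*=\tfrac12\sum_{t=1}^T\operatorname{tr}\big(k_{T-t+1}(A)\Sigma_t\big),\qquad k_0=0,\quad k_n(\lambda)=\frac{\lambda+k_{n-1}(\lambda)}{1+\lambda+k_{n-1}(\lambda)}.$$
The $k_n$ increase to the strictly concave function $k(\lambda)=\frac12(\sqrt{\lambda^2+4\lambda}-\lambda)\le\sqrt\lambda$. Since $k-k_n\le(1-k)(k-k_{n-1})$, we have $\sum_{n\ge1}(k-k_n)\le1$. Hence
$$\mathrm{Cost}^*\le\tfrac12\sum_t\operatorname{tr}(k(A)\Sigma_t)\le\mathrm{Cost}^*+\tfrac12\operatorname{tr}\Sigma.\tag{3.1}$$

**Performance metric:** An algorithm is *$R$-competitive* if
$$\mathbb E[\mathrm{Cost}]\le R\cdot\mathrm{Cost}^*+b\operatorname{tr}\Sigma$$
for all $d$, $T$, admissible $A$ and martingales, where $b$ depends only on $\mu$ and $L$. Let $\mathrm{CR}_{\rm val}$ and $\mathrm{CR}_{\rm grad}$ be the infimum of such $R$ under the two kinds of feedback.

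Throughout,
$$\kappa=L/\mu,\qquad \ell=\tfrac12\ln\kappa,\qquad\alpha=\arctan(2/\sqrt L).$$
Asymptotics are as $\kappa\to\infty$, uniformly over $L\le L_0$, for an arbitrary fixed $L_0$. In this range $k(\lambda)\asymp\sqrt\lambda$. We write $\langle\cdot\rangle$ for the average over the unit circle.

### 3.1 A Trade-off between Tuning and Damping

The following heuristic explains the logarithm. Along an eigenvector with small eigenvalue $\lambda$, LAI closes the gap to the minimizer at rate about $\sqrt\lambda$. A gradient supplies the factor $\lambda$, not its square root.

Integrating the gradient twice gives $\ddot x=\lambda(v-x)$. This produces the frequency $\sqrt\lambda$ in every direction at once, but the motion is undamped. Integrating to the fractional order $2-\zeta$ gives every direction a damping ratio of order $\zeta$. It also shifts the frequency to $\lambda^{1/(2-\zeta)}$, a mismatch of $\kappa^{\Theta(\zeta)}$ across the spectrum. The cost is thus inflated by about $\kappa^{\Theta(\zeta)}/\zeta$, which is at best of order $\log\kappa$.

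We show that no algorithm escapes this trade-off.

## 4 Multi-Scale Momentum and Its Optimality

Algorithm 1 passes the gradients through two banks of momentum buffers.

**Theorem 4.1.** *As $\kappa\to\infty$, uniformly over $L\le L_0$,*
$$\mathrm{CR}_{\rm grad}=(1+o(1))\frac{\ln\kappa}{4\pi\alpha}.$$
*More precisely:*

*(a) For every fixed $0<\varepsilon<\frac13\arctan(2/\sqrt{L_0})$, Algorithm 1 is $(1+o(1))\frac{\ln\kappa}{4\pi(\alpha-2\varepsilon)}$-competitive.*

*(b) Every randomized algorithm has ratio at least $(1-o(1))\frac{\ln\kappa}{4\pi\alpha}$. This holds even if $v_t$ is an isotropic Gaussian random walk whose whole path is revealed to the algorithm in advance.*

To set the parameters, let $\delta=\ell^{-1/4}$, $b_-=\delta\sqrt\mu$, $b_+=\min\{1,\sqrt L\}$ and $\ell'=\ln(b_+/b_-)=(1+o(1))\ell$. Define
$$\varphi(b)=\tan\Big(\varepsilon+(\alpha-2\varepsilon)\frac{\ln(b/b_-)}{\ell'}\Big)\quad\text{on }[b_-,b_+],$$
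and extend $\varphi$ continuously to $[0,\infty)$ by constants.

---
**Algorithm 1** Multi-scale momentum

**Input:** $\mu$, $L$, $\varepsilon$

**Initialize:** $n=\lceil\ell^2\rceil$, $b_0=0$, $c_0=\tan\varepsilon$.
For $1\le i\le n$: $b_i=b_-e^{i\ell'/n}$ and $c_i=\varphi(b_i)-\varphi(b_{i-1})$.
For $0\le i\le n$: $\beta_i=\frac{1-b_i}{1+b_i}$ and $a_i=a_i'=0\in\mathbb R^d$.

**for** $t=1,2,\dots$ **do**

1. Play $x_t=\sum_ic_ia_i'$ and observe $g_t$.
2. $h_t\leftarrow\sum_ic_ia_i+2g_t/\sqrt L$.
3. $a_i\leftarrow\beta_i(a_i+g_t)$ and $a_i'\leftarrow\beta_i(a_i'+h_t)$ for all $i$.

**end for**

---

The algorithm uses $O(d\log^2\kappa)$ memory and time per round, and it never reads $v_t$. So, to first order, knowing the minimizers adds nothing to the gradients. As $L\to0$ the optimal ratio becomes $(1+o(1))\ln\kappa/(2\pi^2)$.

Values alone give no dimension-free advantage, even when they are exact.

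**Theorem 4.2.** *Let $\bar k$ be the affine function that agrees with $k$ at $\mu$ and $L$. For all $0<\mu<L$,*
$$\mathrm{CR}_{\rm val}=\max_{\mu\le\lambda\le L}k(\lambda)/\bar k(\lambda),$$
*and a rule that ignores all feedback attains it. For $L\le L_0$ this ratio is $\Theta(\kappa^{1/4})$.*

In a given dimension, values become useful when the player moves slowly enough, because the minimizer's own motion then samples directional derivatives. Consider the feedback $y_t=f_t(x_t)+\eta_t$ of [2]. Here $|\eta_t|\le\bar\eta$, and $\eta_t$ may be adversarial but does not depend on future increments. Play the $i$-th action of Algorithm 1, with $\varepsilon=1/4$, in both rounds $2i-1$ and $2i$. In place of the $i$-th gradient, use
$$\hat g_i=\hat g_{i-1}+\frac{y_{2i}-y_{2i-1}-w_{2i}^\top\hat g_{i-1}}{\|w_{2i}\|^2}\,w_{2i},\qquad\hat g_0=0.\tag{4.1}$$

**Theorem 4.3.** *There are absolute constants $C,\kappa_0$ such that the following holds. Let the $w_t$ be i.i.d. $\mathcal N(0,\sigma^2I)$, and let $d\ge3$, $\kappa\ge\kappa_0$, $L\le d^{-2}\kappa^{-4}$ and $T\ge4/\sqrt\mu$. Then this bandit algorithm satisfies*
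$$\mathbb E[\mathrm{Cost}]\le C\ln\kappa\cdot\mathrm{Cost}^*+C\ln^2\kappa\cdot\frac{T\bar\eta^2}{\mu\sigma^2}.$$

**Remark 4.4.** The second term is absorbed in the first when $\bar\eta^2\le d\mu^{3/2}\sigma^4/\ln\kappa$. At $L=d^{-2}\kappa^{-4}$, the theorem applies from $T=4\kappa^{5/2}d$ onward. For fixed $\kappa$ and large $d$, this is far below the order $d^2$ rounds required in [2]. We do not claim a matching lower bound in this regime.

The main difficulty is Theorem 4.1(b). We show that, in high dimension, the tracking errors of any algorithm are described by the resolvent of a nilpotent matrix. The bound then follows from a deterministic inequality.

Let $D$ be the $T\times T$ matrix with $1$ on the diagonal and $-1$ just below it, and let $\Pi=[\,I\;\;0\,]\in\mathbb R^{T\times2T}$. For $E\in\mathbb R^{T\times 2T}$, put
$$J(\lambda,E)=\lambda\|E\|_F^2+\|\Pi-DE\|_F^2 .$$

**Theorem 4.5.** *Let $\lambda=\mu+(L-\mu)\sin^2(\theta/2)$ and $T\ge2/\sqrt\mu$. Uniformly over such $T$, nilpotent $Q\in\mathbb R^{T\times T}$ and $H\in\mathbb R^{T\times2T}$,*
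$$\mathcal J:=\Big\langle\frac{J\big(\lambda,(I+\lambda Q)^{-1}H\big)}{\lambda}\Big\rangle\ge(1-o(1))\frac{T\ell^2}{\pi^2\alpha\sqrt L}.$$

The proofs follow, with auxiliary notation local to each appendix.

## A Proof of Theorem 4.1(a)

Constants here may depend on $\varepsilon$ and $L_0$.

**Transfer functions.** Let $z$ denote delay by one round. The algorithm is $x=K(z)g$, where $K=(Y^2-1)/L$ and
$$Y(z)=1+\sqrt L\sum_i\frac{c_i\beta_iz}{1-\beta_iz}=\nu+\frac{\sqrt L}2\sum_ic_i\frac{1+\beta_iz}{1-\beta_iz}.$$
Here $\nu=1-\tan(\alpha-\varepsilon)/\tan\alpha\ge\sin\varepsilon$. So $\operatorname{Re}Y\ge\nu$ on the closed unit disc, apart from a simple pole at $z=1$.

Fix an eigenvalue $\lambda$ and put $p=\lambda/L$. The function
$$S=\frac1{1+\lambda K}=\frac1{1-p+pY^2}$$
has no pole in the closed disc and has a double zero at $1$. Along the eigenvector, $e=Sw/(1-z)$ and $u=(1-S)w$. On the circle define
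$$r=\frac{\sqrt\lambda}{|1-z|},\qquad q=1-p+p|Y|^2,\qquad\Phi=r^2+p^2|Y^2-1|^2,$$
and let $\mathcal E(\lambda)=\langle\Phi|S|^2\rangle$. Orthogonality of the increments and Parseval's identity give $2\mathbb E[\mathrm{Cost}]\le\sum_t\operatorname{tr}(\mathcal E(A)\Sigma_t)$. By (3.1), it suffices to bound $\mathcal E/k$ on $[\mu,L]$.

**Size of $Y$.** With $s=\frac{1-z}{1+z}$, we have $\frac{1+\beta_iz}{1-\beta_iz}=\frac{1+b_is}{b_i+s}$. For $s$ positive or imaginary,
$$\Big|\frac s{b+s}-\mathbf 1_{b\le|s|}\Big|\le\min\Big\{\frac b{|s|},\frac{|s|}b\Big\}.$$
For $i\ge1$ the weights are $O(1/n)$ and the $\ln b_i$ are spaced by $\ell'/n$. Summing gives
$$sY=\tfrac{\sqrt L}2\big(\varphi(|s|)+O(1/\ell)\big)+O(|s|).\tag{A.1}$$
Note that $\tan\varepsilon\le\varphi\le\cot\varepsilon$, and that $\varphi$ changes by $O(1/\ell)$ per unit of $\ln b$.

On the circle, (A.1) and $|Y|\ge\nu$ give $|Y|\ge c(1+\sqrt L/|1-z|)$. Also $|1-\beta_iz|\ge|1-z|/2$ and $1-\beta_i^2\le4\sqrt L$. These give $|Y-1|\le C\sqrt L/|1-z|$ and $\operatorname{Re}(Y-1)\le CL/|1-z|^2$. Therefore
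$$c(1+r^2)\le q\le1+C_1r^2,\qquad\Phi\le Cr^2(1+r^2),\qquad\langle\Phi/q^2\rangle=O(\sqrt\lambda).\tag{A.2}$$

**Away from resonance.** If $p\le\delta^2$, let $\mathcal R$ be the part of the circle where $\big|1-p-p|Y|^2\big|<\delta q$. Otherwise let $\mathcal R$ be empty. We claim that $|S|\le C/(\delta q)$ off $\mathcal R$.

For $p\le\delta^2$ this is the triangle inequality. In general, $1/S$ is the product of the two numbers $\sqrt pY\pm i\sqrt{1-p}$, whose squared moduli sum to $2q$. Hence
$$1/|S|\ge\sqrt{pq}\,\operatorname{Re}Y.\tag{A.3}$$
This proves the claim when $p>\delta^2$ and $q\le4$. When $q>4$, we have $1/|S|\ge q-2\ge q/2$.

By (A.2), the complement of $\mathcal R$ contributes $O(\sqrt\lambda/\delta^2)=o(\ell\sqrt\lambda)$ to $\mathcal E$.

**At resonance.** Let $p\le\delta^2$ and $m=\varphi(\sqrt\lambda)$. On $\mathcal R$ we have $p|Y|^2=1+o(1)$, so $|Y|\to\infty$. Then (A.1) gives
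$$|s|=(1+o(1))\tfrac12m\sqrt\lambda,\qquad q=2+o(1),\qquad\Phi=(1+o(1))(1+m^{-2}).$$
Both $|s|/b_-$ and $b_+/|s|$ tend to infinity. For $b_i$ within a factor $1/\delta$ of $|s|$, we have $c_i=(1+o(1))(\alpha-2\varepsilon)(1+m^2)/n$. A Riemann sum in $\ln b$ yields
$$\operatorname{Re}Y\ge\frac{\sqrt L}2\sum_i\frac{c_ib_i}{b_i^2+|s|^2}\ge(1-o(1))\frac{\pi(\alpha-2\varepsilon)(1+m^2)\sqrt L}{2\ell m\sqrt\lambda}.\tag{A.4}$$
So, on $\mathcal R$,
$$\frac\Phi{q\operatorname{Re}Y}\le h:=(1+o(1))\frac{\ell\sqrt\lambda}{\pi(\alpha-2\varepsilon)m\sqrt L}.$$

The function $YS$ is analytic on the closed disc and equals $1$ at $0$. Its real part is $q|S|^2\operatorname{Re}Y$, which therefore has average $1$. Since $|S|\ge1/q$ everywhere on the circle,
$$\langle\mathbf 1_{\mathcal R}\Phi|S|^2\rangle\le\langle\Phi/q^2\rangle+h\big\langle q\operatorname{Re}Y\,(|S|^2-q^{-2})\big\rangle=O(\sqrt\lambda)+h\big(1-\langle\operatorname{Re}Y/q\rangle\big).$$

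Choose $\tau\in(0,1)$ with $(1-\tau)^2/\tau=C_1\lambda$. By (A.2), $1-1/q\le(1-\tau)^2/|1-\tau z|^2$, and the right side equals $1$ at $z=1$. The Herglotz measure of $Y$ has total mass $Y(0)=1$, and consists of the density $\operatorname{Re}Y$ and an atom at $1$. The Poisson formula and (A.1), at $s=\frac{1-\tau}{1+\tau}\asymp\sqrt\lambda\le\delta\sqrt L$, give
$$1-\langle\operatorname{Re}Y/q\rangle\le\frac{1-\tau}{1+\tau}Y(\tau)=(1+o(1))\frac{m\sqrt L}2.$$

The factors $m$ cancel, and
$$\mathcal E(\lambda)\le o(\ell\sqrt\lambda)+\mathbf 1_{p\le\delta^2}\frac{\ell\sqrt\lambda}{2\pi(\alpha-2\varepsilon)}.$$
Finally, $k(\lambda)\asymp\sqrt\lambda$ always, and $k(\lambda)=(1-o(1))\sqrt\lambda$ when $p\le\delta^2$. ∎

## B Proof of Theorem 4.5

Write $s_1(M)\ge s_2(M)\ge\cdots$ for singular values. We use four standard facts [17]:

- $s_{i+j-1}(MM')\le s_i(M)s_j(M')$.
- $\sum_j(s_j(M)-s_j(M'))^2\le\|M-M'\|_F^2$.
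- $\|MM'\|_F^2\ge\sum_js_j(M)^2s_{T+1-j}(M')^2$ for $T\times T$ matrices.
- The $j$-th largest eigenvalue of $(M+M^\top)/2$ is at most $s_j(M)$.

The next lemma expresses the trade-off of Section 3.1 for matrices.

**Lemma B.1.** *Let $X$ be nilpotent with singular values $s_j$. Suppose $G=I+(X+X^\top)/2\succeq0$, with eigenvalues $g_j$. Put $\psi(a)=a-\ln(1+a)\ge0$. For $0<\tau<1/2$,*
$$\sum_j\psi\big(2\tau(g_j-1)\big)\le\sum_j\ln\Big(1+\frac{\tau^2s_j^2}{1-2\tau}\Big).$$

*Proof.* Let $M=I+2\tau(G-I)\succeq(1-2\tau)I$. Then
$$1=\det(I+\tau X)^2=\det(M+\tau^2XX^\top)\le\det M\cdot\det\Big(I+\frac{\tau^2X^\top X}{1-2\tau}\Big).$$
Take logarithms and use $\sum_j(g_j-1)=\operatorname{tr}X=0$. ∎

**Step 1: a normal form.** By continuity, assume that $H$ has rank $T$. Let $\xi=e^{i\theta}$ and $E=(I+\lambda Q)^{-1}H$. We have
$$I+\lambda Q=\big(I+\tfrac{L+\mu}2Q\big)\big(I-(\xi+\bar\xi)Q'\big),\qquad Q'=\tfrac{L-\mu}4Q\big(I+\tfrac{L+\mu}2Q\big)^{-1}.$$
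Solve $Z_0(I+Z_0^2)^{-1}=Q'$ by a power series in $Q'$ with no constant term. The series terminates, and $Z_0$ is nilpotent. Then
$$\big(I-(\xi+\bar\xi)Q'\big)^{-1}=(I+Z_0^2)(I-Z_0^2)^{-1}\sum_{j\in\mathbb Z}\xi^jZ_0^{|j|}.$$
So $E=\sum_j\xi^jZ_0^{|j|}C_0$ for some $C_0$ of rank $T$.

Let $W$ be the positive square root of $\sum_{j\ge0}Z_0^jC_0(Z_0^jC_0)^\top$. Put $Z=W^{-1}Z_0W$ and $C=W^{-1}C_0$. This is the usual input-normal realization, and it satisfies
$$E=W\sum_{j\in\mathbb Z}\xi^jZ^{|j|}C,\qquad ZZ^\top+CC^\top=I,\qquad\sum_{j\ge0}\|MZ^jC\|_F^2=\|M\|_F^2\ \text{ for all }M.$$

With $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, define
$$\Gamma=DW(I+\rho Z),\qquad X=2\rho Z(I-\rho Z)^{-1},\qquad B=(I-\rho Z)^{-1}C.$$
The matrix $X$ is nilpotent, $\|X\|\le e^\ell-1$, and
$$G:=I+\tfrac12(X+X^\top)=(I-\rho Z)^{-1}(I-\rho^2ZZ^\top)(I-\rho Z)^{-\top}$$
satisfies $G\succ0$ and $G\succeq BB^\top$.

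For the hitting term,
$$\langle\|E\|_F^2\rangle=\|W\|_F^2+\|WZ\|_F^2\ge\tfrac12\|D^{-1}\Gamma\|_F^2.$$

For the switching term, note that $\sqrt{\mu L}/\lambda=(1-\rho^2)/|\xi-\rho|^2$ is the Poisson kernel at $\rho$. We have $DE=2\operatorname{Re}F(\xi)$ entrywise, where $F(\xi)=DW\big((I-\xi Z)^{-1}-\frac12I\big)C$. Moreover,
$$2F(\rho)=\Gamma B,\qquad F(\xi)-F(\rho)=\frac{\xi-\rho}{2\rho}DWX(I-\xi Z)^{-1}C.$$
Under the Poisson kernel, $DE$ therefore has mean $\Gamma B$ and total variance $\frac{1-\rho^2}{2\rho^2}\|DWX\|_F^2$. Use $\frac{1-\rho^2}{2\rho^2}\ge2\sqrt{\mu/L}$ and $\|\Gamma X\|_F=\|DWX(I+\rho Z)\|_F\le2\|DWX\|_F$. Adding the two terms gives
$$2L\mathcal J\ge L\|D^{-1}\Gamma\|_F^2+\|\Gamma X\|_F^2+2e^\ell\|\Gamma B-\Pi\|_F^2.\tag{B.1}$$

**Step 2: reduction to sequences.** Let $N=T\sqrt L/2\ge e^\ell$. We must show that $2L\mathcal J\ge(1-o(1))\,4N\ell^2/(\pi^2\alpha)$, so we may assume $2L\mathcal J=O(N\ell^2)$. Let $s_j=s_j(X)$, and let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $G$. Then
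$$g_j\le1+s_j\le e^\ell,\qquad\sum_jg_j=T=N\tan\alpha.$$

By (B.1), for large $\ell$ at most $r=\lceil N\ell^5e^{-\ell}\rceil$ singular values of $\Gamma B$ lie below $1-1/\ell$. For $r<j\le T$ it follows that
$$1-1/\ell\le s_{T-r}(\Gamma B)\le s_{T+1-j}(\Gamma)\sqrt{g_{j-r}}.$$
Also $s_j(D^{-1})=\big(2\sin\frac{(2j-1)\pi}{4T+2}\big)^{-1}\ge T/(\pi j)$. Hence (B.1) gives
$$\mathcal K:=\sum_{r<j\le T}\frac{(2N/\pi j)^2+s_j^2}{g_{j-r}}\le(1+o(1))\,2L\mathcal J=O(N\ell^2).\tag{B.2}$$

**Step 3: crude bounds.** Let $N'=\min\{N,T\}$ and $a=\max_{j\le N'}jg_j/N$. For $4r<j\le N'$, the terms of (B.2) with index in $(j/2,j]$ have denominators at most $4aN/j$. Thus
$$js_j\le\sqrt{8aN\mathcal K}=O(N\ell\sqrt a).$$
For $j\le4r$, both $js_j$ and $jg_j$ are at most $8N\ell^5$. Since $g_j\le1+s_j$, we get $a\le8\ell^5+1+O(\ell\sqrt a)$, so $a=O(\ell^5)$.

Using also $\sum_{j>n}s_j^2\le g_{n-r}\mathcal K$, we obtain
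$$g_j,\,s_j=O(\ell^5N/j)\quad(j\le N'),\qquad\sum_{j>n}s_j^2=O(\ell^7N^2/n)\quad(2r\le n\le N').\tag{B.3}$$

**Step 4: one window of scales.** Let $q=\lfloor\sqrt\ell\rfloor$ and $h=\ell/q$. For $1\le i\le q-1$, set
$$n_i=\lfloor Ne^{-\ell+ih}\rfloor,\qquad m_i=\frac1N\sum_{j\le n_i-r}g_j.$$
For large $\ell$, all the $n_i$ lie in $[4r,N']$. For $1\le i\le q-2$, let $I_i$ be the set of integers in $(n_i,n_{i+1}]$. We claim that, uniformly in $i$,
$$\sum_{j\in I_i}s_j\ge\frac{2Nh}\pi\big(m_i-o(1)(1+m_i)\big).\tag{B.4}$$

Apply Lemma B.1 with $\tau=x/N=o(1)$, where $n_i\ell^8\le x\le n_{i+1}\ell^{-8}$. On the left side, keep only $j\le n_i-r$ and use $\ln(1+y)\le\sqrt y$ for $y\ge0$. By Cauchy–Schwarz, that side is at least
$$2xm_i-2\tau n_i-\sqrt{2xm_in_i}=2x\big(m_i-o(1)(1+m_i)\big).$$
On the right side, use (B.3). The indices $j\le n_i$ contribute $O(n_i\ln(\ell^5x/n_i))=o(x)$. The indices $j>n_{i+1}$ contribute $O(\ell^7x^2/n_{i+1})=o(x)$. Hence
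$$2\big(m_i-o(1)(1+m_i)\big)\le\frac1x\sum_{j\in I_i}\ln\Big(1+(1+o(1))\frac{x^2s_j^2}{N^2}\Big).$$
Integrate against $dx/x$ over the range of $x$, which has measure $(1-o(1))h$. Since $\int_0^\infty x^{-2}\ln(1+b^2x^2)\,dx=\pi b$, this proves (B.4).

Now $\sum_{j\in I_i}1/j=h+o(1)$ and $\sum_{j\in I_i}g_{j-r}=N(m_{i+1}-m_i)$. Apply Cauchy–Schwarz separately to the two terms in the numerator of (B.2). The window $I_i$ then contributes at least
$$(1-o(1))\frac{4Nh^2}{\pi^2}\cdot\frac{1+m_i^2}{m_{i+1}-m_i}\tag{B.5}$$
to $\mathcal K$.

**Step 5: summing the windows.** By (B.3) and $g_j\le e^\ell$, we have $m_i=O(\ell^6)$. So all but $O(\ell^{1/4}\ln\ell)=o(q)$ windows satisfy $1+m_{i+1}\le(1+\ell^{-1/4})(1+m_i)$. For these windows,
$$\frac{m_{i+1}-m_i}{1+m_i^2}\le(1+o(1))(\arctan m_{i+1}-\arctan m_i).$$
The arctangent increments sum to at most $\alpha$, because $m_i\le\tan\alpha$. Sum (B.5) over these $(1-o(1))q$ windows and use the arithmetic–harmonic mean inequality:
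$$\mathcal K\ge(1-o(1))\frac{4Nh^2q^2}{\pi^2\alpha}=(1-o(1))\frac{4N\ell^2}{\pi^2\alpha}.$$
Together with (B.2), this proves the theorem. ∎

## C Proofs of Theorems 4.1(b) and 4.2

Fix $T$ and a probability measure $\varpi$ on $[\mu,L]$. Let $\Delta$ be a $d\times d$ diagonal matrix with entries in $[\mu,L]$ whose empirical law tends to $\varpi$ as $d\to\infty$. Take $A=O\Delta O^\top$ with $O$ Haar orthogonal, and independent increments $w_t\sim\mathcal N(0,I/d)$. Then $\operatorname{tr}\Sigma=1$ and $\limsup_d2\,\mathrm{Cost}^*\le T\int k\,d\varpi$.

**Lemma C.1.** *On these instances, every randomized algorithm satisfies*
$$\liminf_{d\to\infty}2\mathbb E[\mathrm{Cost}]\ge\inf_{Q,H}\int J\big(\lambda,(I+\lambda Q)^{-1}H\big)\,d\varpi(\lambda)$$
*in each of the following cases.*

*(i) Feedback is by gradients, the path is revealed in advance, and $\varpi$ has a density. The infimum is over strictly lower triangular $Q$ and all $H$.*

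*(ii) Feedback is by values and the path is revealed online. Here $Q=0$, and $H_{tj}=0$ for $t<j\le T$.*

*Proof.* Take $d>3T$ and expose $O$ one vector at a time. Let $\mathcal G$ denote everything exposed so far, including the algorithm's random seed. Let $V$ be the subspace on which $O^\top$ has been exposed.

Given $\mathcal G$, the matrix $O$ is uniform among orthogonal matrices with this restriction. By invariance of Haar measure, this property survives the exposure of independent randomness, and of $O^\top y$ or $Oy$ for a $\mathcal G$-measurable vector $y$.

When $w_t$ is revealed, also expose $\zeta_t=O^\top w_t$. It is $\mathcal N(0,I/d)$ and independent of the past.

When the algorithm chooses $e_t$, pick a unit vector $n\perp V$ with $e_t\in V+\mathbb Rn$. Draw a fresh $y\sim\mathcal N(0,P_V/d)$, where $P_V$ is the projection onto $V$. Draw also a fresh $\chi>0$ such that $d\chi^2$ is chi-squared with $d-\dim V$ degrees of freedom. The vector $O^\top n$ is uniform on the unit sphere of $(O^\top V)^\perp$. Hence $\zeta_{T+t}=O^\top(y+\chi n)$ is again $\mathcal N(0,I/d)$ and independent of the past. Expose $y$, $\chi$ and $O^\top n$.

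Now $\tilde e_t=O^\top e_t$ is known, and so is the value $\frac12\tilde e_t^\top\Delta\tilde e_t$. In case (i), also expose the gradient $O\Delta\tilde e_t$.

At all times, $O^\top V$ is spanned by the exposed $\zeta_j$ and, in case (i), the earlier vectors $\Delta\tilde e_s$. Thus
$$\tilde e_t=\sum_jH_{tj}\zeta_j-\sum_{s<t}Q_{ts}\Delta\tilde e_s$$
for random $Q,H$ of the stated form. Put $E(\lambda)=(I+\lambda Q)^{-1}H$. Then
$$\tilde e_t=\sum_jE_{tj}(\Delta)\zeta_j,\qquad O^\top u_t=\sum_j(\Pi-DE)_{tj}(\Delta)\zeta_j.$$

These polynomials have degree below $T$ in case (i), and are constant in case (ii). Each term of the cost is a quadratic form in their coefficients, with matrix entries $\zeta_i^\top\Delta^a\zeta_j$. The entries tend in probability to $\mathbf 1_{i=j}\int\lambda^ad\varpi$, and the limiting forms are positive definite. So, with probability tending to one and *simultaneously for all coefficients*, twice the cost is at least $(1-o_d(1))\int J\,d\varpi$. The cost is nonnegative, so the lemma follows. ∎

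*Proof of Theorem 4.1(b).* Let $\varpi$ be the law of $\lambda=\mu+(L-\mu)\sin^2(\theta/2)$ when $\theta$ has the Poisson density $\sqrt{\mu L}/\lambda$. For an $R$-competitive algorithm, Lemma C.1(i) gives
$$\inf_{Q,H}\mathcal J\le RT\langle k(\lambda)/\lambda\rangle+2b/\sqrt{\mu L}.$$
Moreover,
$$\langle k(\lambda)/\lambda\rangle\le\langle\lambda^{-1/2}\rangle=\frac{2(\ell+O(1))}{\pi\sqrt L}.$$
Apply Theorem 4.5, divide by $T$, and let $T\to\infty$. This gives $R\ge(1-o(1))\ell/(2\pi\alpha)$. ∎

*Proof of Theorem 4.2.* Let $R=\max k/\bar k$. By strict concavity, it is attained at an interior point $\lambda_*$.

For the lower bound, let $\varpi$ be supported on $\{\mu,L\}$ with mean $\lambda_*$. In Lemma C.1(ii), $\int J\,d\varpi=J(\lambda_*,H)$. This is twice the expected cost of a randomized online policy in the scalar problem with curvature $\lambda_*$ and unit variance. By (3.1), it is at least $Tk(\lambda_*)-1$. Since $\int k\,d\varpi=\bar k(\lambda_*)$, letting $T\to\infty$ gives $\mathrm{CR}_{\rm val}\ge R$.

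For the upper bound, play $x_t=x_{t-1}+\gamma(v_t-x_{t-1})$ with $\gamma=k(\lambda_*)$. Along eigenvalue $\lambda$, twice the cost per unit of increment variance is at most
$$\frac{\gamma^2+\lambda(1-\gamma)^2}{\gamma(2-\gamma)}.$$
The identity $\lambda=k^2/(1-k)$ shows that this affine function is the tangent to $k$ at $\lambda_*$. So is $R\bar k$, and $R\bar k\le Rk$ on $[\mu,L]$. Now apply (3.1).

Finally, for $L\le L_0$ and large $\kappa$, we have $k\asymp\sqrt\lambda$ and $\bar k\asymp\sqrt\mu+\lambda/\sqrt L$. Hence $R\asymp\kappa^{1/4}$. ∎

## D Proof of Theorem 4.3

Take $L_0=1$, and assume that $T$ is even by adding a round if necessary. Index by pairs of rounds: $x_i$ is the $i$-th action, $e_i=v_{2i}-x_i$ and $u_i=x_i-x_{i-1}$. Put
$$\xi_i=\hat g_i-Ae_i,\qquad V=\sum_i\mathbb E\big[e_i^\top Ae_i+\|u_i\|^2\big].$$
The increment $w_{2i}$ is centered and independent of $e_i-w_{2i}$. So the expected hitting cost in round $2i-1$ is at most that in round $2i$, and $\mathbb E[\mathrm{Cost}]\le V$.

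**The gradient error.** Write $w=w_{2i}$, $w'=w_{2i-1}$ and $P=I-ww^\top/\|w\|^2$. We have
$$y_{2i}-y_{2i-1}=w^\top Ae_i-\tfrac12w^\top Aw+\eta_{2i}-\eta_{2i-1}.$$
Substituting in (4.1) gives the orthogonal decomposition
$$\xi_i=P(\xi_{i-1}+Au_i-Aw'-Aw)+\frac{\eta_{2i}-\eta_{2i-1}-\frac12w^\top Aw}{\|w\|^2}\,w.$$
The vector $\xi_{i-1}+Au_i$ is independent of $(w,w')$. In the first summand, the cross terms vanish in expectation by sign symmetry, and $\mathbb EP=(1-1/d)I$. Therefore
$$\mathbb E\|\xi_i\|^2\le\big(1-\tfrac1d\big)\mathbb E\|\xi_{i-1}+Au_i\|^2+3L^2d\sigma^2+\frac{8\bar\eta^2}{(d-2)\sigma^2}.$$
By induction, all second moments are finite. Use $\|a+b\|^2\le(1+\frac1{2d})\|a\|^2+3d\|b\|^2$ and sum over $i$:
$$\sum_i\mathbb E\|\xi_i\|^2\le C\big(d^2L^2V+Td^2L^2\sigma^2+T\bar\eta^2/\sigma^2\big).\tag{D.1}$$

**Closing the loop.** In the notation of Appendix A, $e=Sv-KS\xi$ along each eigenvector. The bound off $\mathcal R$, together with (A.3) and (A.4) on $\mathcal R$, gives $|S|\le C\ell/q$ on the whole circle. By (A.2),
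$$(\lambda+|1-z|^2)|KS|^2\le\frac{1+r^{-2}}\lambda\,\Phi|S|^2\le\frac{C\ell^2}\mu.$$
This bounds the squared gain of the causal map from $\xi$ to $(A^{1/2}e,u)$. Appendix A bounds the response to $v$. Hence
$$V\le C\ell T\sigma^2\operatorname{tr}k(A)+\frac{C\ell^2}\mu\sum_i\mathbb E\|\xi_i\|^2.\tag{D.2}$$

The assumption $d\sqrt L\le\kappa^{-2}$ implies
$$\frac{\ell^2d^2L^2}\mu\le\ell^2\kappa^{-3}\qquad\text{and}\qquad\frac{\ell^2d^2L^2}\mu\le\ell^2\kappa^{-1/2}d\sqrt\mu .$$
Also $k(A)\succeq\frac12\sqrt\mu\,I$. Substitute (D.1) into (D.2). For large $\kappa$, the first inequality lets us absorb the term in $V$ on the left, and the second absorbs the term in $Td^2L^2\sigma^2$ into the leading term. We obtain
$$V\le C\ell T\sigma^2\operatorname{tr}k(A)+\frac{C\ell^2T\bar\eta^2}{\mu\sigma^2}.$$
Since $T\ge4/\sqrt\mu$, (3.1) gives $\mathrm{Cost}^*\ge\frac14T\sigma^2\operatorname{tr}k(A)$, which completes the proof. ∎
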